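# On the Limits of Causal Sparsity for Temporal Representations with Instantaneous Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for latent processes with instantaneous dependence minimizes the edges of a Markov network. The accompanying algorithms instead sparsify the causal graph, through the Jacobian of the noise functions. We determine how far this substitution can be justified. Every temporal graph on $n$ variables with self-loops carries a process that has sufficient variability, yet has an entangled representation with at most $2n-1$ causal edges. For connected graphs this number is the exact minimum. For angular latent variables such processes are dense, and injective transition operators still allow $3n-2$ edges. The minimal Markov network identifies these same processes whenever there are no intimate neighbors. Counting causal edges, in contrast, guarantees identification only for mutually independent latent processes. We then quantify a repair. For $\alpha>1$, penalizing the $\alpha$-th powers of the in-degrees identifies graphs with up to $\Theta(n^{2-1/\alpha})$ edges and no more. For $1<\alpha\le2$ the leading constant is $2$.

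## 1 Introduction

Temporal causal representation learning seeks the latent variables behind a time series, together with their causal relations. If the variables are independent given the past, they can be identified from the variability of the transitions (Yao et al., 2022) or from their sparsity (Lachapelle et al., 2022; 2024). Instantaneous relations have been handled with interventions (Lippe et al., 2023) and with grouped observations (Morioka & Hyvärinen, 2024). The IDOL framework of Li et al. (2025) needs neither. It extends the minimal Markov network principle of Zhang et al. (2024) to stationary time series.

IDOL uses two notions of sparsity. Its theorems concern the estimated *Markov network*. Its algorithm penalizes two Jacobians, $\mathbf J_d$ and $\mathbf J_e$, whose supports give the estimated *causal graph*. The two sizes can be far apart: a variable with $k$ parents costs $k$ causal edges, but can create $\binom{k+1}{2}$ Markov edges. The natural improvement of the theory would be a guarantee for the sparsest causal graph, perhaps under stronger variability.

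We show that this improvement is impossible, and find how much can be recovered by changing the penalty.

- **Collapse (Theorem 1).** On every graph there are processes with variability of all orders for which a change of coordinates moves all interactions into the mechanism of one variable. This can happen even when no statistic of the present is independent of the past.
- **Separation (Theorem 2).** For connected graphs, the collapse can reach the global minimum of the number of causal edges. Under IDOL's graph condition, the minimal Markov network of the same process recovers the true variables.
- **Sharp limits (Theorem 3).** The edge count identifies only graphs with no cross edges. The penalty $\sum_i|\mathrm{Pa}(i)|^\alpha$ with $\alpha>1$ reaches order $n^{2-1/\alpha}$ edges, and no more.

## 2 Problem Setup

### 2.1 Latent Processes and Their Representations

Observations are $\mathbf x_t=\mathbf g(\mathbf z_t)$, where $\mathbf g$ is a smooth embedding of the latent space $\mathcal Z$. We take either $\mathcal Z=\mathbb R^n$, as in Li et al. (2025), or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, which models angles. Throughout, $n\ge2$. We write $z$ for the past state and $z'$ for the present state.

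A graph $G$ assigns to each variable $i$ its time-delayed parents $\mathrm{Pa}_d(i)$ and its instantaneous parents $\mathrm{Pa}_e(i)$. The instantaneous part is acyclic. A *process on $G$* is a stationary Markov chain with transition density

$$p(z'\mid z)=\prod_{i=1}^n p_i\big(z_i'\mid z_{\mathrm{Pa}_d(i)},\,z'_{\mathrm{Pa}_e(i)}\big),\tag{1}$$

in which each mechanism $p_i$ depends on all its parents. Put $\ell(z,z')=\log p(z'\mid z)$.

**True graphs are assumed to have all self-loops**, meaning $i\in\mathrm{Pa}_d(i)$. Every other edge is a *cross edge*.

The *family* $F_i$ consists of $z_i'$ and its parents. Its past and present index sets are $F_i^-=\mathrm{Pa}_d(i)$ and $F_i^+=\{i\}\cup\mathrm{Pa}_e(i)$. The in-degree of $i$ is $d_i=|F_i|-1$.

**Definition 1 (Representation).** A representation consists of a diffeomorphism $h$ of $\mathcal Z$ and a graph $\hat G$ over which the transition density of $\hat{\mathbf z}_t=h^{-1}(\mathbf z_t)$ factorizes into smooth positive mechanisms. It is *component-wise* if each coordinate of $h$ depends on one variable only, and *entangled* otherwise.

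With decoder $\mathbf g\circ h$, every representation reproduces the law of the observations exactly. Its conditional distribution functions serve as noise functions. Apart from the diagonal of $\mathbf J_e$, their Jacobians are supported on $\hat G$.

### 2.2 Identifiability by Sparsity

Two variables are adjacent in the *Markov network* $\mathcal M$ if the mixed derivative of the formal sum $\sum_t\ell(\mathbf z_{t-1},\mathbf z_t)$ in these variables is not identically zero. Its edges are counted per time step. Let $\mathcal M_0$ be the set of pairs contained in some $F_i^+$. Call a pair of nonzero multi-indices $(\mu,\nu)$ *admissible* if, for some $i$, $\mu$ is supported in $F_i^-$ and $\nu$ in $F_i^+$.

The first three assumptions follow Li et al. (2025); see Appendix C.

- **A1 (Smooth and Positive Density).** The mechanisms are $C^\infty$ and positive.
- **A2 (Sufficient Variability).** For every $z'$, the vectors
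$$w_m(z,z')=\partial_{z_m}\Big[(\partial_{z_i'}\ell)_i\oplus(\partial^2_{z_i'}\ell)_i\oplus(\partial_{z_i'}\partial_{z_j'}\ell)_{\{i,j\}\in\mathcal M_0}\Big]$$
span $\mathbb R^{2n+|\mathcal M_0|}$ as $m$ and $z$ vary.
- **A3 (No Intimate Neighbors).** For $i\ne j$, the closed neighborhood of $z_{t,i}$ in $\mathcal M$ is not contained in that of $z_{t,j}$.

We add a variability condition of all orders, so that our counterexamples cannot be attributed to a lack of variability.

- **A4 (Variability of All Orders).** Suppose that a finite sum
$$\sum_{\mu,\nu\ne0}a_\mu(z)\,b_\nu(z')\,\partial_z^\mu\partial_{z'}^\nu\ell$$
with smooth coefficients vanishes on an open set $U\times V$. Then $a_\mu b_\nu$ vanishes there for every admissible $(\mu,\nu)$.

Under A4, two variables are adjacent in $\mathcal M$ exactly when they lie in a common family at some time step (Lemma 3). Thus A3 is a condition on $G$.

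**Definition 2 (Identifiable Graph).** For $\alpha\ge1$, let $C_\alpha(G)=\sum_i d_i^\alpha$. The graph $G$ is *$\alpha$-identifiable* if, for every process on $G$ satisfying A1, A2 and A4, every representation with $C_\alpha(\hat G)\le C_\alpha(G)$ is component-wise.

The cost $C_1$ is the number of causal edges, which is the quantity that the Jacobian penalty relaxes.

## 3 Identification Results for Causal Sparsity

We first construct sparse entangled representations. We then show what every representation must preserve. Together, these results determine the reach of each penalty.

### 3.1 Collapse of the Causal Graph

The transition operator of a process maps $\varphi$ to the function $z\mapsto\int\varphi(z')p(z'\mid z)\,dz'$.

**Theorem 1 (Collapse of the Causal Graph).** *Let $G$ be any graph, and let $p$ be any process on $G$ in $\mathbb T^n$ satisfying A1. Every $C^\infty$-neighborhood of $p$ contains processes on $G$ of both kinds below, satisfying A1, A2 and A4. In both cases $\hat z=Lz$, where $L\in GL_n(\mathbb Z)$ has at least two nonzero entries in every row.*

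*(i) The variables $\hat z_1,\dots,\hat z_{n-1}$ have no parents. Hence $\hat G$ has at most $2n-1$ edges, all pointing to $\hat z_n$.*

*(ii) The transition operator and its adjoint are injective on $L^2(\mathbb T^n)$. The variables $\hat z_1,\dots,\hat z_{n-1}$ are independent random walks, each with its own past as its only parent. Hence $\hat G$ has at most $3n-2$ edges.*

*Moreover, in $\mathbb R^n$, every $G$ carries a process that satisfies A1, A2 and A4 and has an entangled representation whose graph is as in (i).*

**Proof Sketch.** The proof is in Appendices B.1–B.4. Choose distinct large primes $q_i$. A very small change of the mechanisms gives the fine-scale variables $q_iz_i\bmod1$ autonomous dynamics. Because the primes are distinct, $n-1$ independent combinations of these variables extend to a global coordinate system. The last coordinate then carries all the interactions. A Baire category argument supplies variability and injectivity.

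**Discussion.** For some standard models the collapse needs no perturbation. Let $z_i'=f_i(\text{parents})+\epsilon_i\bmod1$, where the noise has the cardioid density $1+\rho\cos2\pi\epsilon$ with $|\rho|<1$. For $n=2$, set
$$\hat z_1=3z_1-5z_2,\qquad\hat z_2=2z_2-z_1.$$
This representation needs at most three edges for all $f_1,f_2$, whereas the true graph can have five.

The theorem also bears on unperturbed processes. The approximating processes have Kullback–Leibler rate tending to zero. So for *every* smooth positive process on $\mathbb T^n$ with more than $2n-1$ edges, population likelihood with any fixed positive charge per edge prefers an entangled model to the true one.

In (i), part of the state is independent of the past. One might try to exclude this by assuming injective operators, as in Hu & Schennach (2008). Part (ii) shows that this changes only the constant.

### 3.2 Relationships between True and Estimated Graphs

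**Theorem 2 (Structure Preserved by Every Representation).** *Let a process on $G$ satisfy A1 and A4, and let $G$ have $\kappa$ connected components.*

*(i) Every representation has at least $2n-\kappa$ causal edges.*

*(ii) After relabeling, the Markov network of every representation contains $\mathcal M$. If it has no more edges than $\mathcal M$ and A3 holds, the representation is component-wise.*

**Proof Sketch.** The proof is in Appendix B.5. Differentiate the estimated log-density once in each estimated variable that enters a given true family. By A4 the result is nonzero, so these variables lie in one estimated family. Part (i) follows by connectivity. Part (ii) follows by the intimate neighbor argument of Zhang et al. (2024).

**Discussion.** For connected $G$, the representation in Theorem 1(i) is therefore a *global minimizer* of the number of causal edges.

Li et al. (2025) emphasize the case of dense instantaneous effects with sparse transitions. Take the complete instantaneous DAG in the order $1,\dots,n$, with self-loops as the only time-delayed edges. The past neighbors of $z_{t,i}$ have indices $j\ge i$, and its future neighbors have indices $j\le i$. Hence A3 holds. For the processes of Theorem 1(i), the minimal Markov network recovers every variable. The causal edge count instead falls from $n(n+1)/2$ to $2n-1$ in entangled coordinates.

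### 3.3 Sharp Limits for In-Degree Penalties

The collapse creates one variable with many parents, which suggests charging more for large in-degrees. Let $E_\alpha(n)$ be the largest number of edges of an $\alpha$-identifiable graph on $n$ variables.

**Theorem 3 (Limits of Causal Sparsity).** *The following hold both in $\mathbb R^n$ and in $\mathbb T^n$.*

*(i) A graph satisfying A3 is $\alpha$-identifiable if*
$$\Big(\Big|\bigcup_{i\in I}F_i\Big|-1\Big)^\alpha>\sum_{i\in I}d_i^\alpha\qquad\text{whenever }|I|\ge2.\tag{2}$$
*Conversely, every $\alpha$-identifiable graph satisfies (2) for $I=\{1,\dots,n\}$.*

*(ii) A graph is $1$-identifiable if and only if it has no cross edges.*

*(iii) For fixed $\alpha>1$,*
$$(1-o(1))\,n^{2-1/\alpha}\le E_\alpha(n)<2\,n^{2-1/\alpha}.$$
*If $1<\alpha\le2$, then $E_\alpha(n)=(2-o(1))\,n^{2-1/\alpha}$.*

**Proof Sketch.** The proof is in Appendix B.6. The estimated families must cover the true ones, and (2) says that merging true families always raises the cost. Theorem 1 shows that merging all of them is possible. Random graphs satisfy (2) up to the stated numbers of edges.

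**Discussion.** On $\mathbb T^n$, the asymptotics in (iii) are unchanged if only processes with injective operators are considered. Indeed, the representation in Theorem 1(ii) costs at most $(2n-1)^\alpha+n-1$. For $\alpha=1$, this restriction still excludes every graph with $3n-2$ or more edges.

### 3.4 Comparison with Existing Methods

Table 1 lists the largest graphs that each criterion identifies for all processes satisfying A1, A2 and A4.

**Table 1: The reach of sparsity criteria when the estimator may use instantaneous edges.**

| Criterion | Role | Largest number of true causal edges |
|---|---|---|
| Markov network edges | Theory of IDOL | $\Theta(n^2)$ |
| $C_\alpha$ with $\alpha>1$ | This paper | $\Theta(n^{2-1/\alpha})$ |
| Causal edges, injective operators on $\mathbb T^n$ | Stronger assumptions | fewer than $3n-2$ |
| Causal edges | Target of IDOL's regularizer | $n$ (self-loops only) |

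Lachapelle et al. (2022; 2024) do obtain identifiability from causal sparsity, but their estimator has no instantaneous edges. Theorem 1 also applies when the true graph has none. Thus merely *allowing* the estimator such edges removes that kind of guarantee.

## 4 Conclusion

With instantaneous dependence, guarantees for minimal Markov networks do not transfer to minimal causal graphs. The transfer fails on every graph with a cross edge, even under variability of all orders. Superlinear in-degree penalties restore identification up to order $n^{2-1/\alpha}$ edges.

There are two main limitations. First, the results concern exact supports and unrestricted smooth decoders. The entries of $L$ grow as the perturbation shrinks, so norm constraints or a normalized $\ell_1$ penalty may exclude the collapse. In particular, the results do not contradict IDOL's experiments. Second, density and injectivity are proved on the torus. In $\mathbb R^n$ we prove existence on every graph.

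## A Related Works

**Minimal Markov networks.** The principle, and the notion of an intimate neighbor, are due to Zhang et al. (2024). Li et al. (2025) add past and future context. Yamada et al. (2026) add an auxiliary variable and a cross-time condition that rules out cancellations. They too assume bounds on conditional-dependence edges and implement them by a sparsity penalty on the noise functions. Theorem 2(ii) is a version of these results, proved here to show that our counterexamples are identified by their Markov networks.

**Sparsest causal graphs.** For observed variables, selecting the sparsest graph is justified under conditions weaker than faithfulness (Raskutti & Uhler, 2018). Asiaee et al. (2026) study it for linear models with confounding. In both works the observed coordinates are fixed. For a single distribution, nonlinear changes of coordinates remove all edges (Hyvärinen & Pajunen, 1999). Temporal variability is the usual protection against this, and Theorem 1 shows that it does not protect the causal edge count.

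**Techniques.** Uniform fractional parts arising from vanishing Fourier coefficients are classical in quantization theory (Sripad & Snyder, 1977). Canay et al. (2013) show that non-injective conditional expectation operators are dense, and Andrews (2017) shows that injective ones are generic. We need injectivity within a class constrained by a graph and by (3) below. Brady et al. (2025) use higher-order mixed derivatives, of the decoder, for disentanglement. The count in Lemma 1 follows the classical parameter counts for superpositions of functions.

## B Proof of Theory

### B.1 The Change of Coordinates

Work on $\mathbb T^n$. Fix distinct odd primes $q_1,\dots,q_n$. Let $\mathsf A_i$ average a function over the $q_i$ shifts $z_i'\mapsto z_i'+k/q_i$. Put
$$\omega=(1,1,2,4,\dots,2^{n-2}),\qquad\text{so that }\ \omega_{j+1}=\omega_1+\dots+\omega_j.$$

In case (i), let $\gamma_i\equiv1$. In case (ii), let $\gamma_i$ be the centered wrapped Gaussian density with variance $\theta\omega_i$. Let $\mathcal P$ be the set of tuples of smooth positive functions $p_i$ of the variables in $F_i$ such that

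$$\mathsf A_ip_i=\gamma_i\big(q_i(z_i'-z_i)\big)\qquad\text{for all }i.\tag{3}$$

Condition (3) implies $\int p_i\,dz_i'=1$. Each tuple therefore defines a positive transition density on a compact space, and hence a unique stationary chain. The set $\mathcal P$ is open in a closed affine subspace of a Fréchet space, so it is a Baire space.

**Approximation.** Given the original mechanisms, set
$$p_i^\sharp=p_i-\mathsf A_ip_i+\gamma_i\big(q_i(z_i'-z_i)\big).$$
This satisfies (3). It involves only $F_i$, because of the self-loop.

The operator $\mathsf A_i$ keeps the Fourier modes in $z_i'$ whose frequencies are divisible by $q_i$. The zero mode of $p_i$ is $1$, so $\mathsf A_ip_i\to1$ in $C^\infty$ as $q_i\to\infty$. In case (ii), for fixed primes, the last term tends to $1$ in $C^\infty$ as $\theta\to\infty$. Thus the parameters can be chosen so that $\mathcal P$ meets any given open neighborhood of $p$.

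**Dynamics.** Take any member of $\mathcal P$, and put $y_i=q_iz_i\bmod1$. Condition on the past and on the predecessors of $z_i'$ in a topological order. By (3), the increment $y_i'-y_i$ then has density $\gamma_i$. So the $n$ increments are independent of each other and of the past. Define
$$u_j=y_1+\dots+y_j-y_{j+1},\qquad1\le j<n.$$

In case (i), the map $y\mapsto(y_1,u)$ is an automorphism of $\mathbb T^n$. Hence $u'$ is uniform on $\mathbb T^{n-1}$ given the past.

In case (ii), lift the increments to independent real Gaussians. For $j<k$, the increments of $u_j$ and $u_k$ have covariance $\theta(\omega_1+\dots+\omega_j-\omega_{j+1})=0$. So the $u_j$ are independent wrapped Gaussian random walks, with increments independent of the whole past.

**Completion to coordinates.** Write $u=L_0z$, and set $v_i=\omega_i\prod_{j\ne i}q_j$. Then $L_0v=0$.

A prime dividing all the $v_i$ divides $v_1$, so it is some $q_i$. But $q_i\nmid v_i$. Hence there is $b\in\mathbb Z^n$ with $b\cdot v=1$. Every $b_i$ is nonzero, since $q_i$ divides all $v_j$ with $j\ne i$.

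Let $L$ be $L_0$ with the row $b$ appended. The cofactor vector of that row lies in $\ker L_0=\mathbb Rv$. Its first entry is a triangular determinant, equal to $\pm q_2\cdots q_n=\pm v_1$. So the cofactor vector is $\pm v$, and $\det L=\pm1$.

Factor the transition density of $\hat z=Lz$ as the density of $u'$ times the conditional density of $\hat z_n'$. The latter is smooth and positive, and has at most $2n-1$ parents. This gives the graphs in (i) and (ii).

The next two lemmas show that all the other required properties hold on a residual, hence dense, subset of $\mathcal P$. This proves Theorem 1 on the torus.

### B.2 Variability

**Lemma 1.** *On a residual subset of $\mathcal P$, A2 and A4 hold and each mechanism depends on all its parents.*

*Proof.* **Step 1: Local freedom.** Call a finite set of points $(z,z')$ *separated* if, for each $i$, their projections to $F_i$ lie in distinct orbits of the shift $z_i'\mapsto z_i'+1/q_i$.

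Let $\varphi$ be a smooth function of $F_i$ supported close to these projections. The perturbation $\delta p_i=\varphi-\varphi\circ\mathrm{shift}$ preserves (3) and equals $\varphi$ near each projection. We can therefore prescribe any finite jets of $\delta p_i/p_i$ at the projections. In particular, dependence on all parents is a dense condition, and it is clearly open.

To first order, $\delta\ell=\sum_i\delta p_i/p_i$. Assign each admissible pair to one family supporting it. We can then vary independently any finitely many admissible derivatives of $\ell$ at the given points. So the map from $\mathcal P$ to these values has a surjective differential along a finite-dimensional space of perturbations. It is therefore open, as well as continuous.

**Step 2: A4.** Fix an order $r$, an admissible pair $(\mu_0,\nu_0)$ with $|\mu_0|,|\nu_0|\le r$, and sets $U,V$ from a countable basis. Let $C$ be the number of multi-indices of order at most $r$, and take $N>2C$. Choose a separated grid $(z^k,z'^l)_{1\le k,l\le N}$ in $U\times V$. Let $T$ be the array of admissible derivatives with $|\mu|,|\nu|\le r$ on this grid.

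Suppose a relation of this order holds on $U\times V$, with $a_{\mu_0}b_{\nu_0}$ nowhere zero. Its non-admissible terms vanish by (1). Hence there are at most $2CN$ numbers $a_\mu^k,b_\nu^l$ such that
$$\sum_{(\mu,\nu)\text{ admissible}}a_\mu^kb_\nu^l\,T^{kl}_{\mu\nu}=0,\qquad a_{\mu_0}^kb_{\nu_0}^l\ne0\qquad\text{for all }k,l.$$

For fixed $a,b$, these are $N^2$ independent linear equations on $T$, since each involves its own entries. The possible arrays thus form a semialgebraic set of codimension at least $N^2-2CN>0$. Its closure is nowhere dense. By Step 1, so is the preimage of that closure in $\mathcal P$. Every violation of A4 belongs to one of these countably many preimages.

**Step 3: A2.** Put $R=2n+|\mathcal M_0|$ and $N=R+n$. Fix past points $z^1,\dots,z^N$ that differ from each other in every coordinate. For every $z'$, the points $(z^k,z')$ are separated, because of the self-loops.

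Let $W(z')$ be the $R\times N$ matrix with columns $\sum_mw_m(z^k,z')$. Each entry contains an admissible derivative, and different entries involve different derivatives or different points. By Step 1, the differential of $p\mapsto W(z')$ is surjective.

Fix $p\in\mathcal P$. By compactness, one finite-dimensional space $\Theta$ of perturbations gives surjectivity for all $z'$. So $(\vartheta,z')\mapsto W_{p+\vartheta}(z')$ is a submersion for small $\vartheta\in\Theta$.

Matrices of rank less than $R$ form a finite union of submanifolds of codimension at least $n+1$. Their preimage therefore projects to a null set in $\Theta$. Thus the condition that $W(z')$ has rank $R$ for all $z'$ is dense. It is open by compactness, and it implies A2. ∎

### B.3 Injectivity

**Lemma 2.** *In case (ii), the transition operator and its adjoint are injective on a residual subset of $\mathcal P$.*

*Proof.* Let $S(p)$ be the closed span in $L^2$ of the functions $p(\cdot\mid z)$. The operator is injective exactly when $S(p)=L^2$.

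For each $\varphi$, the function $p\mapsto\operatorname{dist}(\varphi,S(p))$ is upper semicontinuous. Its points of continuity are therefore residual. It is also $1$-Lipschitz in $\varphi$, and $L^2$ is separable. So on one residual set all these functions are continuous. Fix $p$ in that set. Then

$$p^N\to p,\quad\varphi^N\in S(p^N),\quad\varphi^N\to\varphi\qquad\Longrightarrow\qquad\varphi\in S(p).\tag{4}$$

Call a smooth function $\psi_i$ of $z'_{F_i^+}$ *neutral* if $\mathsf A_i\psi_i=0$. Take an index set $I$, neutral functions $\psi_i$ for $i\in I$, and a smooth function $\rho(z)$. For $0<\eta\le1$, put
$$p_i^N=p_i+\eta\,\psi_i(z')\cos(2\pi Nz_i)\qquad(i\in I),$$
and leave the other mechanisms unchanged. This preserves (3). Define
$$\varphi^N(z')=\int p^N(z'\mid z)\,\rho(z)\prod_{i\in I}\frac2\eta\cos(2\pi Nz_i)\,dz.$$

Expand the product and use $2\cos^2x=1+\cos2x$. The only non-oscillating term is
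$$\varphi(z')=\prod_{i\in I}\psi_i(z')\int\rho(z)\prod_{i\notin I}p_i\,dz.$$
Every other term is $O(\eta^{-n})$ times a Fourier coefficient in $z$ of a fixed smooth function, at a frequency of size at least $N$. Hence $\|\varphi^N-\varphi\|_\infty\le\eta^{-n}\varepsilon_N$, where $\varepsilon_N$ is independent of $\eta$ and decays faster than every power of $N$.

Choose $\eta=\max(\varepsilon_N^{1/(2n)},e^{-N})$. Then $p^N\to p$ in $C^\infty$ and $\varphi^N\to\varphi$, so (4) gives $\varphi\in S(p)$. Letting $\rho$ concentrate at a point $z$ shows that
$$\prod_{i\in I}\psi_i\prod_{i\notin I}p_i\in S(p)\qquad\text{for every fixed }z.$$

For fixed $z$, the difference $p_i-\gamma_i(q_i(z_i'-z_i))$ is neutral. By multilinearity, $S(p)$ contains every product whose $i$-th factor is either neutral or a translate of $\gamma_i(q_i\,\cdot)$.

Sines and cosines in $z_i'$ with frequency not divisible by $q_i$ are neutral. The translates of $\gamma_i(q_i\,\cdot)$ span the remaining frequencies, since no Fourier coefficient of $\gamma_i$ vanishes. Thus $S(p)=L^2$.

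For the adjoint, apply the same argument to the closed span of the functions $p(z'\mid\cdot)$. Perturb every $p_i$ by $\eta\psi_i(z_i)\cos(2\pi Nz_i')$, where $\psi_i$ is any smooth function and $N$ is coprime to all the $q_i$. This preserves (3). Integrating over $z'$ against $\prod_i(2/\eta)\cos(2\pi Nz_i')$ gives $\prod_i\psi_i(z_i)$ in the limit. Such products span a dense subspace of $L^2$. ∎

### B.4 Euclidean Latent Spaces

Take a torus process of case (i) with the properties in Lemma 1. Fix $0<\delta<1/\|v\|_1$.

Choose a positive Schwartz probability density $e$ on $\mathbb R$ whose Fourier transform is supported in $[-\delta,\delta]$. To obtain one, take $f\ne0$ with $\hat f\in C_c^\infty(-\delta/2,\delta/2)$, convolve $|f|^2$ with a Gaussian, and normalize. Put $E(z')=\prod_ie(z_i')$.

Extend the $p_i$ periodically and set $\tilde p_i=e(z_i')\,p_i$. Poisson summation gives $\sum_{k\in\mathbb Z}e(x+k)=1$. Hence the $\tilde p_i$ are conditional densities on $\mathbb R$. If $\pi$ is the stationary density on the torus, then $E\pi$ is stationary for $\tilde p$. The graph is unchanged, and so are all derivatives of the log-density that involve the past. Thus A1, A2 and A4 hold.

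Write $p(z'\mid z)=\sum_{\xi\in\mathbb Z^n}c_\xi(z)e^{2\pi\mathrm i\,\xi\cdot z'}$. Given the past, the law of $u'=L_0z'\in\mathbb R^{n-1}$ has Fourier transform
$$\zeta\longmapsto\sum_\xi c_\xi(z)\,\hat E(L_0^\top\zeta-\xi).$$

Since $L_0v=0$, a nonzero term requires $|v\cdot\xi|\le\delta\|v\|_1<1$, and hence $v\cdot\xi=0$. Since $L$ is unimodular and $b\cdot v=1$, such a $\xi$ is an integer combination of the rows of $L_0$. On the torus, $u'$ is uniform given the past, so $c_\xi=0$ unless $\xi=0$.

Therefore $u'$ is independent of the past. Its density is the image of $E$ under $L_0$, which is positive and Schwartz. The transformation of Rosenblatt (1952), followed by Gaussian quantiles, is then a diffeomorphism $Q$ of $\mathbb R^{n-1}$ that makes its coordinates independent.

The coordinates $\hat z=(Q(L_0z),\,b\cdot z)$ have the graph in (i). They are entangled because every $b_i$ is nonzero. This completes the proof of Theorem 1. ∎

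### B.5 Structure Preserved by Every Representation

Fix a representation and a point $a\in\mathcal Z$. Let $J$ be the Jacobian of $h$ at $a$. Let $K_i$ be the set of estimated past and present variables with index sets
$$K_i^\pm=\{k:\ J_{jk}\ne0\text{ for some }j\in F_i^\pm\}.$$
Since $J$ is invertible, we may relabel the estimated variables so that its diagonal is nonzero. Then $F_i\subseteq K_i$.

**Lemma 3.** *Under A1 and A4, each $K_i$ lies in a family of $\hat G$ and is a clique of the estimated Markov network.*

*Proof.* The estimated log-density is
$$\hat\ell(\hat z,\hat z')=\ell\big(h(\hat z),h(\hat z')\big)+\log|\det Dh(\hat z')|.$$
Differentiate once in every variable of $K_i$. Both $K_i^-$ and $K_i^+$ are nonempty, so the determinant term disappears. In the true coordinates, the result is $D^-D^+\ell$. Here $D^-$ acts on $z$, $D^+$ acts on $z'$, and neither has a term of order zero.

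The principal symbol of $D^\pm$ at $h(a)$ is
$$\prod_{k\in K_i^\pm}\Big(\sum_jJ_{jk}\,\xi_j\Big).$$
Restricted to vectors $\xi$ supported in $F_i^\pm$, this is a product of nonzero linear forms, so it is a nonzero polynomial. Hence some admissible derivative has a nonzero coefficient at $(h(a),h(a))$. By A4, $\partial_{K_i}\hat\ell\not\equiv0$.

Since $\hat\ell$ is a sum of functions of the estimated families, one of these families contains $K_i$.

Now place $K_i$ on time steps $t-1$ and $t$. Because it meets both, exactly one term of $\sum_s\hat\ell(\hat{\mathbf z}_{s-1},\hat{\mathbf z}_s)$ contributes to the derivative in $K_i$. This derivative is not identically zero, so every two variables of $K_i$ are adjacent. ∎

*Proof of Theorem 2.* (i) View $G$ and $\hat G$ as graphs on the $2n$ past and present variables. Because of the self-loops, $G$ has $\kappa$ components in this view too. Each edge of $G$ lies in a true family. By Lemma 3 it lies in an estimated family, which is connected in $\hat G$. So $\hat G$ has at most $\kappa$ components, and at least $2n-\kappa$ edges.

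(ii) Each edge of $\mathcal M$ lies in a true family at some time step. By Lemma 3, the estimated network therefore contains $\mathcal M$. If it has no more edges, the two networks are equal.

Suppose then that $J_{jk}\ne0$ with $j\ne k$. Whenever a true family contains the vertex $(t,j)$, the corresponding clique $K_i$ contains that family and $(t,k)$. So the closed neighborhood of $(t,j)$ lies in that of $(t,k)$, contradicting A3.

Since $a$ was arbitrary, $Dh$ everywhere has exactly one nonzero entry in each row and column. By continuity and connectedness, their positions are constant. Hence $h$ is component-wise. ∎

### B.6 Limits of Causal Sparsity

*Proof of Theorem 3.* **Step 1: Part (i).** Assume A3 and (2). By Lemma 3, choose $\tau(i)$ with $F_i\subseteq\hat F_{\tau(i)}$. Then
$$C_\alpha(\hat G)\ \ge\sum_{k\in\operatorname{im}\tau}\Big(\Big|\bigcup_{\tau(i)=k}F_i\Big|-1\Big)^\alpha\ \ge\ C_\alpha(G).$$
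If $C_\alpha(\hat G)\le C_\alpha(G)$, both inequalities are equalities. By (2), $\tau$ is then a bijection, and $\hat F_{\tau(i)}=F_i$. So the estimated Markov network is contained in $\mathcal M$, and Theorem 2(ii) applies.

Conversely, Theorem 1 gives an entangled representation of cost at most $(2n-1)^\alpha$. Every $\alpha$-identifiable graph therefore satisfies
$$C_\alpha(G)<(2n-1)^\alpha.\tag{5}$$
This is (2) for the full index set.

**Step 2: Part (ii).** A graph with no cross edges satisfies A3, and (2) reads $2|I|-1>|I|$. So it is $1$-identifiable.

Otherwise $G$ has a component with $m\ge2$ variables. This component has $m$ self-loops and at least $m-1$ cross edges. Take a process from Lemma 1 in case (i). Apply the change of coordinates of Appendix B.1, or of B.4 in $\mathbb R^n$, to this component alone. The result is entangled, and uses at most $2m-1$ edges on this component.

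**Step 3: The upper bound in (iii).** By Hölder's inequality and (5),
$$\sum_id_i\le n^{1-1/\alpha}\,C_\alpha(G)^{1/\alpha}<2n^{2-1/\alpha}.$$

**Step 4: The lower bound in (iii).** Let $c_\alpha=2$ if $\alpha\le2$, and $c_\alpha=1$ otherwise. Then
$$1+x\ge c_\alpha x^{1/\alpha}\qquad(0\le x\le1),\tag{6}$$
where the first case follows from $1+x\ge2\sqrt x$.

Fix $0<c<c_\alpha$ and put $d=cn^{1-1/\alpha}$. Let $G$ contain all self-loops and the instantaneous chain $1\to2\to\dots\to n$. Include every other time-delayed edge independently with probability $d/n$.

Fix a small $\varepsilon>0$. We have $\log n\ll d\ll n$. With probability tending to one, $G$ has $(1+o(1))nd$ edges and all in-degrees are at most $(1+\varepsilon)d$. To prove (2), it then suffices to show that
$$\Big|\bigcup_{i\in I}F_i\Big|-1>(1+\varepsilon)\,d\,m^{1/\alpha},\qquad m=|I|\ge2.\tag{7}$$

Let $N(I)$ be the set of time-delayed parents of $I$. The left side of (7) is at least $m-1+|N(I)|$. The number $|N(I)|$ dominates a binomial variable with mean at least
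$$\lambda_m=n\big(1-e^{-md/n}\big)\ge\frac{md}{1+md/n}.$$

Put $B=\log(1/\varepsilon)$ and $m_1=\lceil Bn/d\rceil$. For $m\le m_1$ we have $\lambda_m\ge md/(B+2)$. Apply the Chernoff bound, and a union bound over at most $n^m$ sets of each size. With probability tending to one, $|N(I)|\ge(1-\varepsilon)\lambda_m$ for all $I$ with $m\le m_1$. There are three ranges.

- For $2\le m\le\varepsilon n/d$, the ratio of the two sides of (7) is at least $2^{1-1/\alpha}(1-\varepsilon)/(1+\varepsilon)^2$. This exceeds $1$ for small $\varepsilon$.
- For $\varepsilon n/d<m\le m_1$, the ratio is at least a constant times $(\varepsilon n/d)^{1-1/\alpha}$, which tends to infinity.
- For $m>m_1$, monotonicity gives $|N(I)|\ge(1-2\varepsilon)n$. The left side is then at least $(1-3\varepsilon)(m+n)$. By (6), this is at least $(1-3\varepsilon)(c_\alpha/c)\,d\,m^{1/\alpha}$, which suffices for small $\varepsilon$.

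It remains to check A3. Fix $i\ne j$. Suppose that $k$ is a time-delayed child of $i$, while neither $k$ nor $k+1$ is a time-delayed child of $j$. Then $z_{t+1,k}$ is adjacent to $z_{t,i}$ and not to $z_{t,j}$.

There are $n/2-O(1)$ disjoint pairs $\{k,k+1\}$ avoiding $i$ and $j$. Each has this property independently, with probability $(d/n)(1-d/n)^2$. So A3 fails with probability at most $n^2e^{-\Omega(d)}=o(1)$.

By part (i), $E_\alpha(n)\ge(c-o(1))\,n^{2-1/\alpha}$. Letting $c$ increase to $c_\alpha$ completes the proof. ∎

## C Discussion of Assumptions

**A1–A3.** We require $C^\infty$ densities, where Li et al. (2025) require three derivatives. In A2 the vectors are pooled over the past coordinates $m$. Asking a single $m$ to supply all of them would make $z_{t-1,m}$ adjacent to every present variable, which excludes sparse networks. A3 is the first clause of their sparse latent process assumption, with both past and future context.

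**A4.** Imposing A4 strengthens the negative results. For the positive results it is a real assumption. On the torus it is mild: the proof of Lemma 1 also shows that it is residual among all smooth positive processes on $G$.

**Self-loops.** These say that each variable is influenced by its own previous value. All six simulation graphs of Li et al. (2025) have them.

**Supports and the $\ell_1$ penalty.** In $\mathbb R^n$, replacing $\hat z$ by $\lambda\hat z$ divides $\|\mathbf J_d\|_1+\|\mathbf J_e\|_1$ by $\lambda$ and leaves the fit unchanged. Without a normalization, any finite value of this penalty can be made arbitrarily small. We therefore study the support of the Jacobians, which is invariant under component-wise transformations.
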